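\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pair}[1]{\langle \varphi,#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
\textbf{Eigenvalues of Heavy-Tailed Wigner Matrices and Zeros of Matching Polynomials}
\end{center}
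\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X\in\R^{n\times n}$ be symmetric with independent entries and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $\rho_1\ge\dots\ge\rho_n$ be the zeros of its weighted matching polynomial, which ignores the signs of the off-diagonal entries. Suppose these entries have symmetric laws and a mean-field tightness condition holds; for i.i.d.\ entries, the condition says only that the norm of a row is tight. It is shown that $\max_k|\lambda_k-\rho_k|\to0$ in probability. No moment is assumed, and the laws may depend on $n$ and on the position. One statement thus locates every eigenvalue of light-tailed, heavy-tailed, L\'evy and sparse matrices, including the outliers inside gaps of the bulk. The result extends to rank-one perturbations of fixed size in any deterministic direction. With the error divided by $1+|\rho_k|$, it also holds for centered off-diagonal entries of variance $O(1/n)$ that are either identically distributed or satisfy a weak Lindeberg condition.
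\end{abstract}

\section{Introduction}

The bulk of the spectrum of a Wigner matrix is insensitive to the law of the entries, but its individual eigenvalues are not. Let $A=(a_{ij})\in\R^{n\times n}$ be symmetric, with $(a_{ij})_{i\le j}$ i.i.d., centered and of unit variance. If the fourth moment is finite, then $\lambda_1(A/\sqrt n)\to2$ (Bai and Yin~\cite{BY}). A perturbation $\theta vv^T$ with $\theta>1$ and $\|v\|=1$ moves this limit to
\[
f(\theta)=\theta+\theta^{-1},
\]
as P\'ech\'e~\cite{Peche} showed in the complex Gaussian case. For tails of index $\alpha<4$, the top eigenvalues follow the largest entries instead (Soshnikov~\cite{Sosh}, Auffinger et al.~\cite{ABP}). For $\alpha<2$ even the semicircle law is lost (Ben Arous and Guionnet~\cite{BG}).

The function $f$ reappears where no perturbation has been added. At $\alpha=4$, an entry of $A/\sqrt n$ of size $x>1$ produces an eigenvalue near $f(x)$. This was predicted by Biroli et al.~\cite{BBP}, proved by Diaconu~\cite{D1}, and extended to other ensembles by Han~\cite{Han}. In sparse matrices with bounded weights, a row of squared norm $r>2$ produces an eigenvalue near $f(\sqrt{r-1})$ (Tikhomirov and Youssef~\cite{TY}, Alt et al.~\cite{ADK}). Diaconu~\cite{D2} points out this resemblance. For symmetric laws with $\alpha=4$, she shows that a localized perturbation and the largest entry compete through the same function $f$. Her proofs rest on differences of traces, in which the bulks of two spectra cancel and only the outliers remain.

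Each of these results is tied to a range of distributions and to a mechanism that creates outliers. Theorems comparing the spectrum with a deterministic model, such as exact separation (Bai and Silverstein~\cite{BS}), the universality principle of Brailovskaya and van Handel~\cite{BvH}, and the recent work of Geng et al.~\cite{GHLZ}, give sharp asymptotics when no entry or row is large enough to create one. This paper gives a description of the whole spectrum that does not depend on which mechanisms are present. It has to be random, since $\lambda_1$ already has a random limit at $\alpha=4$.

For a symmetric matrix $X=(x_{ij})\in\R^{n\times n}$, the \emph{matching polynomial} is
\begin{equation}\label{mu}
\mu(z)=\sum_{\mathfrak m}\ \prod_{ij\in\mathfrak m}(-x_{ij}^2)\prod_{i\text{ not covered by }\mathfrak m}(z-x_{ii}),
\end{equation}
where $\mathfrak m$ runs over all sets of pairwise disjoint edges of the complete graph on $[n]=\{1,\dots,n\}$. Its zeros $\rho_1\ge\dots\ge\rho_n$ are real (Heilmann and Lieb~\cite{HL}), and it is the average of $\det(z-X)$ over the signs of the off-diagonal entries (Godsil and Gutman~\cite{GG}). Let $\mu_U$ be the matching polynomial of the principal submatrix on $U\subset[n]$, with $\mu_\emptyset=1$. The ratios $g_i^U=\mu_{U-i}/\mu_U$ solve the cavity equation exactly:
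\begin{equation}\label{rec}
\frac1{g_i^U(z)}=z-x_{ii}-\sum_{j\in U-i}x_{ij}^2\,g_j^{U-i}(z).
\end{equation}
Heuristically, this explains the three appearances of $f$. At $z=f(\theta)$ a typical $g_j$ is close to $1/\theta$. The right-hand side of (\ref{rec}) is then about $\theta-x_{ii}$ at a diagonal spike, $\theta-x^2/\theta$ at an entry of size $x$, and $\theta-(r-1)/\theta$ at a row of squared norm $r$.

Some links between the zeros of $\mu$ and the eigenvalues of a single signing are known. For bounded-degree graphs with few short cycles, the two empirical distributions are close (see Ab\'ert et al.~\cite{ACFK}), but this says nothing about outliers. Marcus et al.~\cite{MSS1} showed that some signing of a graph has $\lambda_1\le\rho_1$. Mohanty et al.~\cite{MOP} bounded sharply the norm of a random signing of a regular graph whose short cycles are far apart. The results below match every eigenvalue with the zero of the same rank.

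\subsection{Results}

Throughout, $X=X_n$ is real symmetric, $(x_{ij})_{i\le j}$ are independent with laws that may depend on $i,j,n$, and
\begin{equation}\label{T}
\lim_{s\to\infty}\limsup_{n\to\infty}\Big[n\max_{i\ne j}\E\min(x_{ij}^2/s^2,1)+\max_i\E\min(x_{ii}^2/s^2,1)\Big]=0.
\end{equation}
For identically distributed entries, (\ref{T}) is equivalent to the tightness of $\sum_jx_{1j}^2$, as the Laplace transform of this sum shows.

\begin{theorem}\label{th1}
Suppose (\ref{T}) holds and $x_{ij}\overset{d}{=}-x_{ij}$ for $i\ne j$. Then
\[
\max_{1\le k\le n}|\lambda_k(X)-\rho_k|\xrightarrow{p}0.
\]
\end{theorem}

This covers all the distributions in \cite{D2}, with $A$ divided by the size of a typical row: $\sqrt n$ if $\alpha>2$, and $n^{1/\alpha+o(1)}$ if $\alpha\le2$. The error is small on that scale, although the top eigenvalues of $A$ have order $n^{2/\alpha+o(1)}$. It also covers randomly signed Erd\H os--R\'enyi graphs of bounded or growing mean degree, bounded variance profiles, and bounded diagonal potentials. Since (\ref{T}) is only an upper bound, blocks of $X$ may vanish, so the singular values of rectangular matrices are included.

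The bulk can have gaps, and the number of outliers can grow polynomially. Still, with high probability, $X$ has exactly as many eigenvalues above $t$ as $\mu$ has zeros, for all $t$ at distance at least a fixed $\delta>0$ from these zeros.

Perturbations are treated by one formula, whatever the localization of their eigenvector.

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, let $\theta>0$ be fixed and $v=v_n\in\mathbb S^{n-1}$ deterministic. The polynomial $\mu-\theta\sum_iv_i^2\mu_{[n]-i}$ has real zeros $\rho_1^\theta\ge\dots\ge\rho_n^\theta$, and
\[
\max_{1\le k\le n}|\lambda_k(X+\theta vv^T)-\rho_k^\theta|\xrightarrow{p}0.
\]
\end{theorem}

It is remarked in \cite{D2} that the symmetry of the laws should be inessential. The last theorem removes it in two situations with finite variance. The signs may now be functions of the moduli, as in centered adjacency matrices.

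\begin{theorem}\label{th3}
Suppose (\ref{T}) holds, and $\E x_{ij}=0$, $\E x_{ij}^2\le K/n$ for $i\neq j$ and a constant $K$. Assume one of the following:

(i) $n^{-1}\sum_{i<j}\PP(|x_{ij}|>\epsilon)\to0$ for every $\epsilon>0$;

(ii) for each $n$, the off-diagonal entries are identically distributed.

\noindent Then
\[
\max_{1\le k\le n}\frac{|\lambda_k(X)-\rho_k|}{1+|\rho_k|}\xrightarrow{p}0.
\]
\end{theorem}

Condition (i) is implied by Lindeberg's. Elementary properties of $\mu$ now become properties of $X$. For instance:

\begin{corollary}\label{cor}
Let $X$ and $X'$ have zero diagonals, and let each satisfy the assumptions of Theorem~\ref{th1}.

(a) $\max_k|\lambda_k(X)+\lambda_{n+1-k}(X)|\xrightarrow{p}0$.

(b) $\|X\|\le2\max_i(\sum_jx_{ij}^2)^{1/2}+o_p(1)$.

(c) If $|x_{ij}|\le|x'_{ij}|$ for all $i,j$, then $\lambda_1(X)\le\lambda_1(X')+o_p(1)$.
\end{corollary}

The constant $2$ in (b) is optimal; it was obtained in \cite{TY} for sparse matrices with bounded weights.

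\textit{Remark:} The maximum over entries in (\ref{T}) cannot be replaced by a bound on rows. Indeed, $n/3$ disjoint triangles with random signs have $\rho_1=\sqrt3$, while $\lambda_1=2$ with high probability. Some centering is needed too: entries $\pm n^{-1/2}$ of mean $\theta/n$ give $\lambda_1\to f(\theta)$ for $\theta>1$, and $\mu$ does not see this bias. No rate of convergence is obtained, and whether Theorem~\ref{th3} holds without (i) and (ii) is left open.

The proofs keep the idea of a trace difference from \cite{D1,D2}, but subtract the zeros of $\mu$ and use smooth test functions instead of high powers. The ratio $\det(z-X)/\mu(z)$ is an orthogonal sum over families of cycles, and its second moment stays bounded at every $z\notin\R$. Hence the trace difference is tight, which settles every interval containing many zeros. In a gap of the bulk, the difference must be shown to vanish. There the ratio is factored over cycles, and the only obstacle is a short cycle with weights of order one. Such cycles occur for L\'evy and bounded-degree matrices. They turn out to be harmless: a gap forces almost every edge of order one to join vertices at which $g_i$ has opposite signs.

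Proving the tightness of a characteristic polynomial by orthogonality, and then identifying its limit, is the method of Bordenave et al.~\cite{BCG} for non-Hermitian matrices. The factorization over cycles is modeled on the high-temperature expansion of Aizenman et al.~\cite{ALR}. The use of bounds polynomial in $1/\Im z$ goes back to Haagerup and Thorbj\o rnsen~\cite{HT}.

Below, $z=t+\ii\eta$ lies in the upper half-plane $\Cp$, $\chi$ denotes an indicator, and $C,c$ are positive constants independent of $n$. Section~\ref{s2} contains the deterministic tools. Sections~\ref{s3}--\ref{s5} prove Theorems~\ref{th1}--\ref{th3}, in this order.

\section{Matching Polynomials and Trace Differences}\label{s2}

\subsection{Paths and Cycles}

A \emph{path} is a nonempty sequence of distinct vertices. A \emph{cycle} is an unoriented cycle of length at least three in the complete graph. For a graph $H$, put $x_H=\prod_{e\in H}x_e$ and $\bar x_H=\prod_{e\in H}\min(|x_e|,1)$; the letter $H$ also denotes its vertex set. For $A\subset U$ and a path $P$ in $U$, let
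\[
m^U(A)=\frac{\mu_{U\setminus A}}{\mu_U},\qquad u_P^U=x_P\,m^U(P),\qquad d(i,j)=\sum_{P\text{ from }i\text{ to }j}\bar x_P^2\quad(i\ne j).
\]
The superscript is dropped when $U=[n]$. The identities behind the next lemma go back to \cite{HL}.

\begin{lemma}\label{id}
(a) $\Im(1/g_i^U)\ge\eta$, and the zeros of $\mu_{U-i}$ interlace those of $\mu_U$. Moreover, $g_i(z)=\int(z-y)^{-1}\sigma_i(dy)$ for probability measures $\sigma_i$ with $\sum_i\sigma_i=\sum_k\delta_{\rho_k}$ and $\int y^2\sigma_i(dy)=\sum_jx_{ij}^2$.

(b) $\sum_{P\text{ starting at }i}|u_P^U|^2=-\eta^{-1}\Im g_i^U\le\eta^{-2}$.

(c) If $\eta\ge1$, then $|u_P^U|\le\bar x_P$.

(d) If $\eta\ge1$ and $A\cap B=\emptyset$, then $|m(A\cup B)-m(A)m(B)|\le\sum_{i\in A,j\in B}d(i,j)$.

(e) If $\mu^\circ$ is obtained by replacing an off-diagonal $x_{ij}$ with $0$, then $|\mu/\mu^\circ|$ and $|\mu^\circ/\mu|$ are at most $1+x_{ij}^2\eta^{-2}$.
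\end{lemma}

\begin{proof}
Splitting (\ref{mu}) according to the partner of $i$ gives
\begin{equation}\label{rec2}
\mu_U=(z-x_{ii})\mu_{U-i}-\sum_{j\in U-i}x_{ij}^2\mu_{U-i-j}.
\end{equation}
By induction, $\mu_U\ne0$ on $\Cp$, (\ref{rec}) holds, and $\Im(1/g_i^U)\ge\eta$. So $g_i^U$ is the Stieltjes transform of a probability measure, which gives the interlacing. The rest of (a) follows from $\mu'=\sum_i\mu_{[n]-i}$ and the expansion of (\ref{rec}) at infinity.

If $P$ consists of $i$ followed by a path $P'$ starting at $j$, then $u_P^U=g_i^Ux_{ij}u_{P'}^{U-i}$. By induction, the sum in (b) equals
\[
|g_i^U|^2\Big(1-\eta^{-1}\sum_{j\in U-i}x_{ij}^2\Im g_j^{U-i}\Big)=\eta^{-1}|g_i^U|^2\Im(1/g_i^U)=-\eta^{-1}\Im g_i^U.
\]

For (c), cut $P$ at its edges with $|x_e|\le1$. Then $u_P^U$ is the product of these $x_e$ and of one factor $u_{P'}^{U'}$ for each piece. Every such factor has modulus at most $1$ by (b).

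For (d), let $\Delta_U(i,j)=\mu_{U-i}\mu_{U-j}-\mu_U\mu_{U-i-j}$. By (\ref{rec2}),
\[
\Delta_U(i,j)=x_{ij}^2\mu_{U-i-j}^2+\sum_{k\in U-i-j}x_{ik}^2\Delta_{U-i}(k,j).
\]
Hence $\Delta_U(i,j)/\mu_U^2=\sum_P(u_P^U)^2$, summed over the paths from $i$ to $j$ in $U$. By (c), $|g_j^U(g_i^{U-j}-g_i^U)|\le d(i,j)$. Deleting the vertices of $B$ one at a time writes $m^U(B)$ as a product of factors $g$, each of modulus at most $1$. Telescoping along these deletions gives
\[
|g_i^U(m^{U-i}(B)-m^U(B))|=|m^U(B)(g_i^{U\setminus B}-g_i^U)|\le\sum_{j\in B}d(i,j).
\]
A second telescoping, over the vertices of $A$ in $m(A)(m^{[n]\setminus A}(B)-m(B))$, yields (d).

Lastly, $\mu=\mu^\circ-x_{ij}^2\mu_{[n]-i-j}$, and (a) gives $|\mu_{[n]-i-j}|\le\eta^{-2}\min(|\mu|,|\mu^\circ|)$. This proves (e).
\end{proof}

Corollary~\ref{cor} follows from Theorem~\ref{th1} and three observations on matrices with zero diagonal. First, $\mu(-z)=(-1)^n\mu(z)$. Second, if $R>0$ bounds the row norms and $t\ge2R$, induction in (\ref{rec}) gives $\mu_U(t)>0$ and $0<g_i^U(t)\le1/R$. Third, if $t$ exceeds the largest zero for $X'$, all the ratios $g_i^U(t)$ of $X'$ are positive by interlacing. Induction shows that those of $X$ are positive and no larger, so $\mu(t)>0$.

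Now let $\cC$ run over the families of vertex-disjoint cycles, and let $|\cC|$ be the number of cycles in $\cC$. Grouping permutations by their cycles of length at least three gives
\begin{equation}\label{exp}
F(z):=\frac{\det(z-X)}{\mu(z)}=\sum_{\cC}(-2)^{|\cC|}w_{\cC}(z),\qquad w_\cC=x_\cC\,m(\cC).
\end{equation}
Write $w_\gamma$ when $\cC$ consists of one cycle $\gamma$. Let $\cW$ be the set of analytic functions $w$ on $\Cp$ such that $|w|\le1/\eta$ and $2w$ omits $(-\infty,-1]\cup[1,\infty)$. By the theorems of Montel and Hurwitz, $\cW$ is compact for locally uniform convergence.

\begin{lemma}\label{W}
If $\gamma$ has an edge with $|x_e|\le1$, then $w_\gamma\in\cW$. For $w\in\cW$ and $\eta\le3/2$, the principal logarithm satisfies
\[
|\log(1-2w)|\le\frac C\eta,\qquad|\log(1-2w)+2w|\le\frac{C|w|^2}\eta,\qquad|\log(1-2w)+2w+2w^2|\le\frac{C|w|^3}\eta.
\]
\end{lemma}

\begin{proof}
We have $w_\gamma=x_eu_P$ for a path $P$, so $|w_\gamma|\le1/\eta$. Fix $a\in[-1,1]$. Multiply $x_e$ by a random sign of mean $a$, and the off-diagonal entries outside $\gamma$ by uniform signs, all independent. By (\ref{exp}), the expected characteristic polynomial is $\mu\cdot(1-2aw_\gamma)$.

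Up to a multiple of the identity, this random matrix is a sum of independent positive semidefinite matrices of rank at most one, each taking finitely many values. These are $|x_{ij}|(e_i\pm e_j)(e_i\pm e_j)^T$ and multiples of $e_ie_i^T$. The expected characteristic polynomial of any such sum has only real zeros (\cite{MSS2}, Theorem~4.1 and Corollary~4.4). So $2aw_\gamma\ne1$ on $\Cp$, and $w_\gamma\in\cW$.

For $w\in\cW$, $|\Im\log(1-2w)|\le\pi$ on $\Cp$. The derivative of $\log(1-2w)$ is therefore at most $C/\eta$. Integrating it from $\eta=4$, where $|w|\le1/4$, gives the first bound. The other two follow from it if $|w|\ge1/4$, and from Taylor's formula otherwise.
\end{proof}

\subsection{From Traces to Eigenvalues}

A \emph{step} on a bounded interval $I$ is a smooth nondecreasing function $\varphi$ going from $0$ to $1$, with $\varphi'$ compactly supported in the interior of $I$. For $h$ analytic on $\Cp$ and $O(\eta^{-20})$ on bounded sets, define
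\begin{equation}\label{pair}
\pair h=\lim_{\eta\downarrow0}\frac1\pi\int\varphi'(t)\Im h(t+\ii\eta)\,dt=\Im\int h\,d\beta_\varphi.
\end{equation}
Here $\beta_\varphi$ is the complex measure on $\{t\in\supp\varphi',\ 0<\eta\le1\}$ given by
\[
\pi\int h\,d\beta_\varphi=\int\Psi(t,1)h(t+\ii)\,dt+\frac{\ii}{20!}\int_0^1\!\!\int\varphi^{(22)}(t)\,\eta^{20}h(t+\ii\eta)\,dt\,d\eta,
\]
with $\Psi(t,\eta)=\sum_{j=0}^{20}\varphi^{(j+1)}(t)(\ii\eta)^j/j!$. The second equality in (\ref{pair}) comes from differentiating $\int\Psi(t,\eta)h(t+\ii\eta+\ii\epsilon)\,dt$ in $\eta$, integrating by parts in $t$, and letting $\epsilon\downarrow0$. Note that $\int\eta^{-20}d|\beta_\varphi|<\infty$, and that $\pair{\log(z-y)}=\varphi(y)$ for $y\in\R$.

For two nonincreasing lists $(\lambda_k)_{k\le n}$ and $(\rho_k)_{k\le n}$, put
\[
Y(\varphi)=\sum_k\varphi(\lambda_k)-\sum_k\varphi(\rho_k).
\]
Say $I=[a,b]$ \emph{separates} the lists if, for some $k$, one of $\lambda_k,\rho_k$ is at most $a$ and the other is at least $b$.

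\begin{lemma}\label{count}
Suppose $I$ separates the lists. Then $|Y(\varphi)|\ge1$ for every step $\varphi$ on $I$. If $\varphi_-,\varphi_+$ are steps on the left and right thirds of $I$, then the open middle third contains fewer than $\max|Y(\varphi_\pm)|$ of the $\rho_k$.
\end{lemma}

\begin{proof}
Let $N$ be the number of $\rho_k$ in the middle third. If $\rho_k\le a$ and $\lambda_k\ge b$, then $\sum_l\varphi(\lambda_l)\ge k$ and $\sum_l\varphi(\rho_l)\le k-1$ for any step on $I$. For $\varphi_+$, the last sum is at most $k-1-N$. If $\lambda_k\le a$ and $\rho_k\ge b$, the roles are reversed and $\sum_l\varphi_-(\rho_l)\ge k+N$.
\end{proof}

\section{Symmetric Distributions}\label{s3}

Dividing $X$ by a constant affects neither (\ref{T}) nor the conclusion. So we may assume that, for large $n$,
\begin{equation}\label{K}
\E\min(x_{ij}^2,1)\le K/n\qquad(i\ne j),
\end{equation}
with $K\le1/2$ as small as desired. Let $\Omega$ be the event that every cycle has an edge with $|x_e|\le1$. Then $\PP(\Omega^c)\le\sum_{k\ge3}K^k\le2K^3$. It is therefore enough to prove that $\chi_\Omega\max_k|\lambda_k-\rho_k|\xrightarrow{p}0$, where $\lambda_k=\lambda_k(X)$.

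By (\ref{K}) and independence,
\begin{equation}\label{d}
\E\,d(i,j)\le\frac1n,\qquad\E\sum_\gamma\bar x_\gamma^2\le1.
\end{equation}
By Lemma~\ref{id}(a),
\begin{equation}\label{tight}
\E\,\sigma_i(\{|y|>s\})\le\sum_j\E\min(x_{ij}^2/s^2,1).
\end{equation}
Hence the measures $\nu_n=n^{-1}\E\sum_k\delta_{\rho_k}$ are tight. Given the diagonal and the moduli, the signs are independent and uniform, while $\Omega$ and all the $\mu_U$ are fixed. In particular, the terms of (\ref{exp}) are orthogonal in $L^2(\Omega)$.

\subsection{Second Moment}

Put
\[
V=V(\eta)=(1+\eta^{-2})^4\eta^{-2},\qquad\tau(z)=\int\frac{\eta^2}{|z-y|^2}\,\nu_n(dy)\le1.
\]

\begin{lemma}\label{second}
For $l\ge1$, $\E[\chi_\Omega\sum_{|\cC|=l}|w_\cC|^2]\le\tau V^l/l!$. Consequently, $\E[\chi_\Omega|F-1|^2]\le\tau e^{4V}$.
\end{lemma}

\begin{proof}
Consider ordered tuples $(P_1,\dots,P_l)$ of disjoint paths, each with at least three vertices. Let $e_a$ join the ends of $P_a$, and put
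\[
\mathcal E=\{\max_a|x_{e_a}|\le1\},\qquad W=\Big|m(P_1\cup\dots\cup P_l)\prod_ax_{P_a}\Big|^2.
\]
On $\Omega$, every cycle can be opened at an edge of modulus at most $1$. Hence
\[
l!\sum_{|\cC|=l}|w_\cC|^2\le\sum_{(P_1,\dots,P_l)}\chi_{\mathcal E}W\prod_ax_{e_a}^2.
\]

Let $W^\circ$ be the value of $W$ when all the $x_{e_a}$ are set to zero. It is independent of these entries. They enter $W$ only through the denominator $\mu$. So by Lemma~\ref{id}(e), $W$ and $W^\circ$ differ on $\mathcal E$ by a factor of at most $\kappa=(1+\eta^{-2})^{2l}$. Since $\PP(\mathcal E)\ge2^{-l}$,
\[
\E\Big[\chi_{\mathcal E}W\prod_ax_{e_a}^2\Big]\le\kappa(K/n)^l\,\E W^\circ\le\kappa n^{-l}\,\E[\chi_{\mathcal E}W^\circ]\le\kappa^2n^{-l}\,\E W.
\]

Now $W=|u_{P_1}|^2|u_{P_2}^{[n]\setminus P_1}|^2\cdots$. Sum over $P_l,\dots,P_1$ in this order, using Lemma~\ref{id}(b). Each of the first $l-1$ sums is at most $n\eta^{-2}$. The last is at most $-\eta^{-1}\sum_i\Im g_i=\sum_k|z-\rho_k|^{-2}$. This gives the first claim, and orthogonality gives the second.
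\end{proof}

The bound on $F$ grows very fast as $\eta\downarrow0$, but its logarithm grows polynomially. Let
\[
L(z)=\sum_k\big(\log(z-\lambda_k)-\log(z-\rho_k)\big).
\]
Then $e^L=F$, $L(z)\to0$ as $|z|\to\infty$, and $Y(\varphi)=\pair L$.

\begin{lemma}\label{log}
Let $\varphi$ be a step.

(a) The variables $\chi_\Omega\sup_{0<\eta\le3/2}\eta^{11}|L(z)|$ are tight. Hence so are the variables $\chi_\Omega Y(\varphi)$.

(b) $\chi_\Omega\sup_{|t|\ge s}\big(|L(t+\ii)|+|Y(\varphi(\cdot-t))|\big)\xrightarrow{p}0$ as $n\to\infty$ and then $s\to\infty$.
\end{lemma}

\begin{proof}
Let $Z_s$ be the integral of $|F-1|^2e^{-4V}$ over $\{|t|\ge s,\ 0<\eta<3\}$. By Lemma~\ref{second} and the tightness of $\nu_n$,
\[
\E[\chi_\Omega Z_0]\le C,\qquad\lim_{s\to\infty}\limsup_{n\to\infty}\E[\chi_\Omega Z_s]=0.
\]
Work on the event $\{Z_0\le b,\ Z_s\le\epsilon\}$. Its complement in $\Omega$ has small probability if $b$ is large and $s$ is large in terms of $\epsilon$.

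Apply the mean value inequality on discs of radius $\eta/2$. For $\eta\le2$ it gives $|F-1|^2\le C\eta^{-2}e^{4V(\eta/2)}b$, so
\begin{equation}\label{re}
\Re L\le C_b\eta^{-10}.
\end{equation}
When $|t|\ge s+1$, $b$ can be replaced by $\epsilon$ in the bound on $|F-1|^2$. Fix $\eta_0\in(0,1)$ and take $\epsilon$ small in terms of $\eta_0$. As $L$ is continuous and vanishes at infinity,
\begin{equation}\label{far}
|L(z)|\le C(\eta_0)\sqrt\epsilon\le1\qquad(|t|\ge s+1,\ \eta_0\le\eta\le1).
\end{equation}

Recall the Borel--Carath\'eodory inequality for concentric discs of radii $r<R$:
\[
\max_{|z-z_0|\le r}|L|\le\frac{2r}{R-r}\max_{|z-z_0|\le R}\Re L+\frac{R+r}{R-r}|L(z_0)|.
\]
Use it with (\ref{re}), $r=1/2$ and $R=3/4$, along a chain of centers on the line $\eta=1$ starting from the region (\ref{far}). This gives $|L|\le C(b,s)$ for $1/2\le\eta\le3/2$. Next take $z_0=t+\ii$, $r=1-\eta$ and $R=1-\eta/2$. This gives
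\[
|L(z)|\le C\eta^{-1}\big(C_b\eta^{-10}+|L(t+\ii)|\big)\qquad(\eta<1),
\]
and (a) follows.

For $|t|\ge s+1$ the last bound does not depend on $s$. With (\ref{pair}) and (\ref{far}), it shows that all sufficiently distant translates of $\varphi$ satisfy $|Y|\le C(b,\varphi)\eta_0+C(\eta_0,\varphi)\sqrt\epsilon$. Choosing $b,\eta_0,\epsilon,s$ in this order yields (b).
\end{proof}

\subsection{Factorization over Cycles}

For an integer $M\ge3$, let $\Gamma_M$ be the random set of cycles of length at most $M$ whose edges all satisfy $|x_e|\le M$. By (\ref{K}),
\begin{equation}\label{trunc}
\E\sum_{\gamma\notin\Gamma_M}\bar x_\gamma^2\le2^{-M}+n\max_{i\ne j}\PP(|x_{ij}|>M).
\end{equation}
By (\ref{T}), this tends to $0$ as $n\to\infty$ and then $M\to\infty$.

\begin{lemma}\label{prod}
For fixed $z$ with $\eta\ge1$, $\chi_\Omega\big(F-\prod_\gamma(1-2w_\gamma)\big)\xrightarrow{p}0$.
\end{lemma}

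\begin{proof}
Define
\[
F_M=\sum_{\cC\subset\Gamma_M,\,|\cC|\le M}(-2)^{|\cC|}w_\cC,\qquad\Pi_M=\sum_{\cD\subset\Gamma_M,\,|\cD|\le M}(-2)^{|\cD|}\prod_{\gamma\in\cD}w_\gamma,
\]
where the cycles in $\cD$ are distinct but need not be disjoint.

\underline{Step 1: truncation.} On $\Omega$, Lemma~\ref{id}(c) gives $|w_\cC|\le\bar x_\cC$. Disjoint cycles have independent weights, so $\E\sum_{|\cC|=l}\bar x_\cC^2\le1/l!$ by (\ref{d}). The families not contained in $\Gamma_M$ contribute at most the bound in (\ref{trunc}) divided by $(l-1)!$. By orthogonality, $F-F_M\to0$ in $L^2(\Omega)$ as $n\to\infty$ and then $M\to\infty$.

In the same limit, $\sum_{\gamma\notin\Gamma_M}w_\gamma$ and $\sum_{\gamma\notin\Gamma_M}|w_\gamma|^2$ tend to $0$ in probability on $\Omega$. Hence $\prod_{\gamma\notin\Gamma_M}(1-2w_\gamma)\to1$. For $|\zeta|=4$, the inequality $|1+u|\le\exp(\Re u+|u|^2/2)$ gives
\[
\Big|\prod_{\gamma\in\Gamma_M}(1+\zeta w_\gamma)\Big|\le\exp\Big(4\Big|\sum_{\gamma\in\Gamma_M}w_\gamma\Big|+8\sum_\gamma|w_\gamma|^2\Big).
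\]
The right-hand side is tight on $\Omega$, uniformly in $M$. By Cauchy's estimate, the terms of degree above $M$ contribute at most $2^{-M}$ times this bound at $\zeta=-2$. It remains to show that $F_M-\Pi_M\to0$ in $L^2$ for fixed $M$. Constants may now depend on $M$.

\underline{Step 2: disjoint cycles.} Fix $\cC$. Let $d^\circ$ be the sum of $\bar x_P^2$ over the paths that join two distinct vertices of $\cC$ and use no edge of $\cC$. It is independent of the weights of $\cC$, and $\E d^\circ\le C/n$.

Let $i,j$ lie on different cycles of $\cC$, and cut a path from $i$ to $j$ at its visits to $\cC$. The number of pieces is bounded. Each piece is an edge of $\cC$ or a path counted in $d^\circ$, and at least one is of the latter kind. So $d(i,j)\le Cd^\circ$ whenever $d^\circ\le1$. Lemma~\ref{id}(d) and $|m|\le1$ now give
\[
\Big|m(\cC)-\prod_{\gamma\in\cC}m(\gamma)\Big|^2\le Cd^\circ.
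\]
This difference does not depend on the signs, and $|x_\cC|\le C\bar x_\cC$ for $\cC\subset\Gamma_M$. By orthogonality, replacing each $w_\cC$ in $F_M$ with $\prod_{\gamma\in\cC}w_\gamma$ makes an error of second moment $O(1/n)$.

\underline{Step 3: intersecting cycles.} Expand the second moment of the part of $\Pi_M$ in which $\cD$ is not vertex-disjoint. After averaging over the signs, only the pairs $(\cD,\cD')$ that together use every edge an even number of times remain. If their union has $p$ vertices and $q$ edges, such a pair contributes at most $Cn^{-q}$, by (\ref{K}) and $|m|\le1$. All degrees in the union are at least two. One is at least three, because two distinct cycles meet. Hence $q\ge p+1$. There are $O(n^p)$ pairs with $p$ vertices, so the total is $O(1/n)$.
\end{proof}

\begin{lemma}\label{sum}
For every step $\varphi$, $\chi_\Omega\big(Y(\varphi)-\sum_\gamma\pair{\log(1-2w_\gamma)}\big)\xrightarrow{p}0$.
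\end{lemma}

\begin{proof}
On $\Omega$, let $\Lambda=\sum_\gamma\log(1-2w_\gamma)$. Orthogonality and Lemmas~\ref{W} and~\ref{second} give, for $\eta\le3/2$,
\begin{equation}\label{Lam}
\E[\chi_\Omega|\Lambda|]\le2\sqrt{\tau V}+C\tau V/\eta\le C\eta^{-11}\sqrt\tau.
\end{equation}
With Lemma~\ref{log}(a), this shows that $\chi_\Omega(L-\Lambda)$ is tight among analytic functions on the strip $0<\eta<3/2$. By Lemma~\ref{prod}, its exponential tends to $1$ in probability at each point of the strip with $\eta\ge1$. Any limit in law is therefore a random constant in $2\pi\ii\mathbb Z$. Evaluating at $t+\ii$ with $t$ large, Lemma~\ref{log}(b) and (\ref{Lam}) show that this constant is $0$.

So $\chi_\Omega(L-\Lambda)\to0$ locally uniformly, in probability. This handles the part $\eta\ge\eta_0$ of the integral in (\ref{pair}). The rest is at most $\eta_0$ times a tight variable, by Lemma~\ref{log}(a) and (\ref{Lam}).
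\end{proof}

\subsection{Gaps of the Bulk}

In this subsection, $J$ is a bounded open interval, and $n$ runs along a subsequence on which
\begin{equation}\label{gap}
\nu_n(J)\to0.
\end{equation}
Let $\cH$ be the set of Stieltjes transforms of measures on $\R$ of mass at most $1$. It is compact for locally uniform convergence, which is vague convergence of the measures. Call $g_i\in\cH$ the \emph{type} of the vertex $i$.

If the measure of $g\in\cH$ has no mass in $J$, then $g$ continues analytically across $J$. It is real there, with $|g(t)|\le1/\operatorname{dist}(t,J^c)$. Define the closed set
\[
\cO=\{(g,h)\in\cH^2:\ \text{neither has mass in }J,\text{ and }gh\le0\text{ on }J\}.
\]

For a finite graph $T$ with types $h_a\in\cH$ on its vertices and weights $y_e>0$ on its edges, put
\[
D_T=\sum_{\text{matchings }\mathfrak m\text{ of }T}\ \prod_{ab\in\mathfrak m}(-y_{ab}^2h_ah_b).
\]
If $T$ is a tree with root $o$, let $h_T=h_oD_{T-o}/D_T$. In terms of the subtrees $T_a$ at the children $a$ of $o$,
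\begin{equation}\label{tree}
h_T=\frac{h_o}{1-h_o\sum_ay_{oa}^2h_{T_a}}.
\end{equation}
By induction, either $h_T=0$ or $\Im(1/h_T)\ge\eta$. So $h_T\in\cH$.

\begin{lemma}\label{tune}
Let $(g,h)\in\cH^2\setminus\cO$ and $y>0$. There is a finite rooted tree $T$, with all weights $y$ and types alternating between $g$ and $h$, such that $h_T$ has mass in $J$.
\end{lemma}

\begin{proof}
Suppose not. Trees with one vertex show that $g$ and $h$ have no mass in $J$. So $g(t)h(t)>0$ for some $t\in J$. Assume both values are positive; the other case follows by reversing signs.

A vertex of type $g$ with $N$ leaves of type $h$ takes at $t$ the value $a_N=(1/g(t)-Ny^2h(t))^{-1}$. For large $N$ this is negative, and it tends to $0$. To a root of type $h$, attach $k$ leaves of type $g$ and $l$ such stars. By (\ref{tree}),
\[
h_T(t)\big(1/h(t)-ky^2g(t)+ly^2|a_N|\big)=1.
\]
Fix $k$ with $ky^2g(t)>1/h(t)$. For some $l$, the bracket has modulus at most $y^2|a_N|$. When $N$ is large, this contradicts $|h_T(t)|\le1/\operatorname{dist}(t,J^c)$.
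\end{proof}

The next step is to find these trees in $X$. Fix $M$ and a finite graph $T$. Label its vertices by distinct elements of $[n]$, and take weights $y_e\in[1/M,M]$. Let $X^T$ be $X$ with $|x_e|$ replaced by $y_e$ for $e\in T$. Since (\ref{mu}) is affine in each $x_e^2$, the matching polynomial of $X^T$ is
\[
\mu^T=\mu\sum_{\text{matchings }\mathfrak m\text{ of }T}m(\mathfrak m)\prod_{e\in\mathfrak m}(x_e^2-y_e^2),
\]
where $\mu$ and $m$ refer to $X$.

Call the labeling \emph{scattered} if $d(i,j)\le n^{-1/2}$ in $X$ for all pairs of distinct labels. By (\ref{d}), this has probability $1-O(n^{-1/2})$, uniformly over labelings. It implies $x_e^2\le n^{-1/2}$ for $e\in T$. Give each vertex of $T$ the type of its label in $X$. For a scattered labeling and $\eta\ge1$, Lemma~\ref{id}(d) yields
\begin{equation}\label{plant}
\frac{\mu^T}\mu=D_T+o(1),\qquad\frac{\mu^T_{[n]-o}}\mu=g_oD_{T-o}+o(1),\qquad\frac{\mu^T_{[n]\setminus T}}\mu=\prod_{i\in T}g_i+o(1).
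\end{equation}
Also $|D_T|\ge1/2$ for large $\eta$. So along any sequence of scattered labelings whose types and weights converge, the compactness of $\cH$ and $\cW$ gives two facts:
\begin{itemize}
\item[(P1)] If $T$ is a tree, the type of its root in $X^T$ converges to the function $h_T$ of the limiting data.
\item[(P2)] If $T$ is a cycle with some weight at most $1$, every limit point $w$ of its function $w_T$ in $X^T$ satisfies $D_Tw=\pm\prod_ey_e\prod_ah_a$, again with the limiting data.
\end{itemize}

Consider the following random measure on $\cH^2\times[1/M,M]$, whose mass is at most $M^2$:
\[
Q_n=\frac1n\sum_{i\ne j}\delta_{g_i}\otimes\delta_{g_j}\otimes\PP(|x_{ij}|\in\cdot\,).
\]

\begin{lemma}\label{opp}
Under (\ref{gap}), $\E Q_n(\mathcal K\times[1/M,M])\to0$ for every compact $\mathcal K\subset\cH^2\setminus\cO$.
\end{lemma}

\begin{proof}
It suffices to show that each $(g,h,y)$ with $(g,h)\notin\cO$ has a neighborhood $\mathcal N=A\times B\times I$ with $\E Q_n(\mathcal N)\to0$. Take $T$ from Lemma~\ref{tune}. By (P1), and as $J$ is open, one can choose $\mathcal N$ and $c_0>0$ with the following property. For large $n$, whenever a scattered labeling has types in $A,B$ in place of $g,h$ and the weights lie in $I$, the root satisfies $\sigma_o(J)\ge c_0$ in $X^T$.

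Suppose $\E Q_n(\mathcal N)\not\to0$. Along a subsequence, $Q_n(\mathcal N)\ge c$ with probability at least $c$. On this event, the matrix
\[
\pi_{ij}=\chi_{\{i\ne j,\ g_i\in A,\ g_j\in B\}}\,\PP(|x_{ij}|\in I)
\]
has entries at most $M^2/n$ and total at least $cn$. Delete, one at a time, any row or column whose current sum is below $c/4$. A total of at least $cn/2$ survives, so a positive fraction of the rows and of the columns survives. Label $T$ from the root outward, using surviving rows for the vertices of type $g$ and surviving columns for those of type $h$. Excluding the labels already used costs $O(1/n)$ at each vertex. Hence the sum of $\prod_{e\in T}\pi_e$ over these labelings is at least $c'n$.

Let $N$ count the labelings of $T$ with $|x_e|\in I$ for all $e\in T$ and $\sigma_o(J)\ge c_0$, both in $X$. Conditioning on $(|x_e|)_{e\in T}$ turns $X$ into $X^T$. Therefore
\[
\E N\ge\sum_{\text{labelings}}\Big(\PP(\text{the types in $X$ lie in }A,B)-O(n^{-1/2})\Big)\prod_{e\in T}\PP(|x_e|\in I)\ge cc'n-O(n^{1/2}).
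\]

On the other hand, let $N_i$ count the labelings with root $i$ and all $|x_e|\in I$. The union of two of them is connected, and each of its edges has modulus in $I$ with probability at most $M^2/n$. So $\E N_i^2\le C$. By Cauchy--Schwarz and Lemma~\ref{id}(a),
\[
\E N\le(Cn)^{1/2}\Big(\sum_i\PP(\sigma_i(J)\ge c_0)\Big)^{1/2}\le Cn\sqrt{\nu_n(J)/c_0}=o(n),
\]
a contradiction.
\end{proof}

\begin{lemma}\label{zero}
Assume (\ref{gap}). Let $\varphi$ be a step on $J$, and $\mathcal Z$ the event that $\mu$ has no zero in $\supp\varphi'$. Then $\chi_{\Omega\cap\mathcal Z}Y(\varphi)\xrightarrow{p}0$.
\end{lemma}

\begin{proof}
Put $\Phi(w)=\pair{\log(1-2w)}$. By Lemma~\ref{W} and dominated convergence, $\Phi$ is continuous on $\cW$. By Lemma~\ref{sum}, it is enough to bound $\sum_\gamma|\Phi(w_\gamma)|$. Call $\gamma$ \emph{heavy} if $\gamma\in\Gamma_M$ and all its edges have $|x_e|\ge1/M$.

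\underline{Case 1: cycles that are not heavy.} By (\ref{trunc}), there are $\epsilon_M\to0$ such that, for large $n$, all these cycles have $\bar x_\gamma\le\epsilon_M$ with probability at least $1-\epsilon_M$. On $\Omega$ they then satisfy $|w_\gamma|\le\omega_M$, where
\[
\omega_M(z)=\sup\{|w(z)|:\ w\in\cW,\ |w|\le\epsilon_M\text{ on }\{\eta\ge1\}\}\le1/\eta.
\]
The compactness of $\cW$ gives $\omega_M\to0$ pointwise as $M\to\infty$.

On $\mathcal Z$, $w_\gamma$ is a real rational function with no pole in $\supp\varphi'$, so $\pair{w_\gamma}=\pair{w_\gamma^2}=0$. By Lemma~\ref{W}, the total contribution of these cycles is at most
\[
C\int\eta^{-1}\omega_M\sum_\gamma|w_\gamma|^2\,d|\beta_\varphi|.
\]
By Lemma~\ref{second}, its expectation on $\Omega$ is at most $C\int\eta^{-1}\omega_MV\,d|\beta_\varphi|$. This tends to $0$ as $M\to\infty$.

\underline{Case 2: heavy cycles, with $M$ fixed.} Let $w$ be a limit as in (P2), and suppose all pairs of adjacent types lie in $\cO$. On $J$, every term of $D_T$ is nonnegative, so $D_T\ge1$. Thus $w$ continues analytically across $J$ and is real there.

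If $T$ has odd length, then $(\prod_ah_a)^2=\prod_{ab\in T}h_ah_b\le0$, so $w=0$ on $J$. If $T$ has even length, the terms of its two perfect matchings have product $(\prod_ey_e\prod_ah_a)^2$. Hence $D_T\ge1+2|\prod_ey_e\prod_ah_a|$. In both cases $|2w|<1$ on $J$, and so $\Phi(w)=0$.

Fix $\epsilon>0$. By compactness, there is an open set $\cO'\supset\cO$ with the following property for large $n$. If a cycle $T$ of length at most $M$, with some weight at most $1$, has a scattered labeling and all its pairs of adjacent types lie in $\cO'$, then $|\Phi(w_T)|\le\epsilon$ in $X^T$.

Condition on the moduli along each cycle, as in the proof of Lemma~\ref{opp}. Each edge has modulus in $[1/M,M]$ with probability at most $M^2/n$. So the expected number of heavy cycles with an edge of modulus at most $1$ and $|\Phi(w_\gamma)|>\epsilon$ is at most
\[
C(M)\Big(n^{-1/2}+\E Q_n\big((\cH^2\setminus\cO')\times[1/M,M]\big)\Big).
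\]
This tends to $0$ by Lemma~\ref{opp}. The expected number of all heavy cycles is at most $C(M)$, and $\epsilon$ is arbitrary. Their total contribution therefore tends to $0$ in probability.
\end{proof}

\subsection{Counting Eigenvalues}\label{end}

Fix $\delta>0$. If no interval $[j\delta,(j+1)\delta]$, $j\in\mathbb Z$, separates $(\lambda_k)$ and $(\rho_k)$, then $\max_k|\lambda_k-\rho_k|\le2\delta$. Lemmas~\ref{count} and~\ref{log}(b) exclude all large $|j|$ at once, outside a part of $\Omega$ of arbitrarily small probability. It remains to show that $\PP(\Omega,\ I\text{ separates})\to0$ for one fixed interval $I$.

Let $J$ be the open middle third of $I$, and pass to a subsequence along which $\nu_n(J)$ converges. Fix $\epsilon>0$. By Lemma~\ref{log}(a), there is an integer $B$ with $\PP(\Omega,\ \max|Y(\varphi_\pm)|>B)\le\epsilon$. Outside this event, separation forces $J$ to contain fewer than $B$ zeros of $\mu$.

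\underline{Case 1:} $\lim\nu_n(J)>0$. Resampling $(x_{ij})_{j\le i}$ leaves $\mu_{[n]-i}$ unchanged. By interlacing, it changes the number of zeros in $J$ by at most $2$. By the Efron--Stein inequality, this number has variance $O(n)$, while its mean is at least $cn$. It is below $B$ with probability $o(1)$.

\underline{Case 2:} $\nu_n(J)\to0$. Choose $B$ steps on disjoint subintervals of $J$. If $J$ contains fewer than $B$ zeros, the event $\mathcal Z$ holds for one of these steps. If $I$ separates, that step has $|Y|\ge1$. By Lemma~\ref{zero}, this happens on $\Omega$ with probability $o(1)$.

This completes the proof of Theorem~\ref{th1}.

\section{Rank-One Perturbations}\label{s4}

Keep the normalization of Section~\ref{s3}, rescaling $\theta$ along with $X$. Let
\[
\hat g=v^T(z-X)^{-1}v,\qquad g_*=\sum_iv_i^2g_i,
\]
the Stieltjes transforms of probability measures $\hat\sigma$ and $\sigma_*$. The characteristic polynomial of $X+\theta vv^T$ is $\det(z-X)(1-\theta\hat g)$, and the polynomial in Theorem~\ref{th2} is $\mu\cdot(1-\theta g_*)$. On $\Cp$ we have $0<\arg(1-\theta g_*)<\pi$. So the $\rho_k^\theta$ are real, and their number in any interval differs from that of the $\rho_k$ by at most one.

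\begin{lemma}\label{iso}
For fixed $z$ with $1\le\eta\le3/2$, $\chi_\Omega(\hat g-g_*)\xrightarrow{p}0$.
\end{lemma}

\begin{proof}
Expanding the cofactors as in (\ref{exp}) gives
\[
F\cdot\big((z-X)^{-1}\big)_{ij}=\sum_{P\text{ from }i\text{ to }j}\ \sum_{\cC\text{ disjoint from }P}(-2)^{|\cC|}x_Px_\cC\,m(P\cup\cC)=:F_{ij}.
\]
On $\Omega$, each term is at most $2^{|\cC|}\bar x_P\bar x_\cC$ in modulus. The terms with $i<j$ have distinct edge sets, so they are orthogonal. By (\ref{d}),
\[
\E\Big[\chi_\Omega\Big|\sum_{i<j}v_iv_jF_{ij}\Big|^2\Big]\le\frac{e^4}n\sum_{i<j}v_i^2v_j^2\to0.
\]

Next consider $F_{ii}-g_iF$, an orthogonal sum over $\cC$. The families containing $i$ contribute $O(1/n)$ to its second moment on $\Omega$, since $\E\sum_{\gamma\ni i}\bar x_\gamma^2\le1/n$. Any other family gives the term
\[
(-2)^{|\cC|}x_\cC\big(m(\cC\cup\{i\})-m(\cC)g_i\big),
\]
of modulus at most $2^{|\cC|+1}\bar x_\cC$. Steps 1 and 2 of Lemma~\ref{prod} apply to these terms, with $i$ treated as one more component of $\cC$. Hence $F_{ii}-g_iF\to0$ in $L^2(\Omega)$, uniformly in $i$.

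Thus $F\cdot(\hat g-g_*)\to0$ in $L^2(\Omega)$. Finally, $1/F=e^{-L}$ is tight on $\Omega$ by Lemma~\ref{log}(a).
\end{proof}

The measures $\E\sigma_*$ are tight by (\ref{T}) and (\ref{tight}). Lemma~\ref{iso} therefore shows that the L\'evy distance between $\hat\sigma$ and $\sigma_*$ tends to $0$ in probability on $\Omega$.

As in Lemma~\ref{W}, $|\log(1-\theta g)|\le C(\theta)/\eta$ for $g\in\cH$ and $\eta\le1$. So $g\mapsto\pair{\log(1-\theta g)}$ is continuous on the compact set $\cH$. On probability measures it is therefore uniformly continuous for the L\'evy distance, which is invariant under translations. Let $Y^\theta$ be the trace difference of the lists $(\lambda_k(X+\theta vv^T))$ and $(\rho_k^\theta)$. Since
\[
Y^\theta(\varphi)-Y(\varphi)=\pair{\log(1-\theta\hat g)}-\pair{\log(1-\theta g_*)},
\]
we obtain
\[
\chi_\Omega\sup_{t\in\R}\big|Y^\theta(\varphi(\cdot-t))-Y(\varphi(\cdot-t))\big|\xrightarrow{p}0.
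\]

The statements about $Y$ in Lemmas~\ref{log} and~\ref{zero} thus hold for $Y^\theta$, with $\mathcal Z$ still defined by $\mu$. Now repeat Subsection~\ref{end}. Separation leaves fewer than $B+1$ zeros of $\mu$ in $J$, so the only change is to take $B+1$ steps in Case~2. This proves Theorem~\ref{th2}.

\section{Centered Distributions}\label{s5}

By scaling, assume $K\le1$. Let $\tilde X$ be obtained by multiplying the off-diagonal entries of $X$ by independent uniform signs. It has the same matching polynomial as $X$, and Theorem~\ref{th1} applies to it. So it suffices to compare the eigenvalues of $X$ and $\tilde X$. In this section,
\[
Y(\varphi)=\tr\varphi(X)-\tr\varphi(\tilde X),\qquad\psi(x)=\min(|x|^3,|x|),\qquad\epsilon_n=\frac1n\sum_{i<j}\E\psi(x_{ij}),
\]
and $\tilde\nu_n$ is the mean empirical spectral distribution of $\tilde X$. Note that $\epsilon_n\le K$. Under (i), $\epsilon_n\to0$, by Cauchy--Schwarz and $\psi(x)\le\epsilon x^2+|x|\chi_{|x|>\epsilon}$.

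The key inequality, valid for every step $\varphi$ without (i) or (ii), is
\begin{equation}\label{key}
\E Y(\varphi)^2\le C_\varphi\big(K\tilde\nu_n(\supp\varphi')+K/n+\epsilon_n\big)\le3C_\varphi K.
\end{equation}
Subsections~\ref{one} and~\ref{all} prove it, with constants depending only on $\varphi$. Subsection~\ref{fin} deduces the theorem.

\subsection{Changing One Sign}\label{one}

Order the edges. Let $X^{(l)}$ be $X$ with its first $l$ off-diagonal entries multiplied by a second, independent family of uniform signs. Put $Y_l=\tr\varphi(X^{(l)})-\tr\varphi(\tilde X)$, so that $Y_0=Y(\varphi)$.

Let $ij$ be the $l$-th edge. Write $T(x)$ and $\tilde T(x)$ for the two traces when the entry at $ij$ is set to $x$. Denote their even and odd parts by the subscripts $+$ and $-$. Averaging over the two signs at $ij$ gives
\begin{equation}\label{diff}
\E Y_{l-1}^2-\E Y_l^2=2\,\E\Theta(x_{ij}),\qquad\Theta=(T_+-\tilde T_+)T_-.
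\end{equation}
The function $\Theta$ is odd and independent of $x_{ij}$.

Let $X^\circ$ be $X^{(l)}$ without the rows and columns $i,j$, and let $G=(z-X^\circ)^{-1}$. Let $r,s\in\R^{n-2}$ be the deleted rows, without their coordinates $i,j$. Put
\[
a=z-x_{ii}-r^TGr,\quad b=z-x_{jj}-s^TGs,\quad h=r^TGs,\quad S(u)=\begin{pmatrix}a&-u\\-u&b\end{pmatrix},\quad q(u)=\tr\log S(u).
\]
A tilde marks the same objects for $\tilde X$.

For real $x$, $S(x+h)$ is a Schur complement, and $\Im S(x+h)\succeq\eta$. Conjugation by $\operatorname{diag}(1,-1)$ and convexity extend this bound to all $u\in\R+[-1,1]h$. For these $u$, the function $q$ is even, $0<\Im q<2\pi$, and $|q^{(k)}(u)|\le2(k-1)!\,\eta^{-k}$ for $k\ge1$. Schur's determinant formula gives
\[
T(x)=\tr\varphi(X^\circ)+\pair{q(x+h)},
\]
and the last term lies in $[0,2]$. In particular, $Y^\circ=\tr\varphi(X^\circ)-\tr\varphi(\tilde X^\circ)$ satisfies $|Y^\circ-Y_l|\le2$.

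Let $H^2=\int(|h|^2+|\tilde h|^2)\eta^{-10}\,d|\beta_\varphi|$. Taylor's formula in $h$ yields
\begin{equation}\label{taylor}
T_-=O(H),\qquad T_-=\pair{hq'(x)}+O(H^2),\qquad T_+=\tr\varphi(X^\circ)+\pair{q(x)}+O(H),
\end{equation}
and likewise for $\tilde T$. These bounds are uniform in $x$, and they also hold for the first three derivatives in $x$. So, in the same sense,
\[
\Theta=\Theta_0+O\big((1+|Y^\circ|)H^2\big),\qquad\Theta_0(x)=\big(Y^\circ+\pair{q(x)-\tilde q(x)}\big)\pair{hq'(x)}.
\]

Let $\E_*$ be the expectation conditional on all entries and signs outside the rows $i,j$. The coordinates of $r$ and $s$ are independent and centered. Hence $\E_*|h|^2\le n^{-2}\tr GG^*\le1/(n\eta^2)$, and $\E_*H^2\le C/n$. The term $\Theta_0$ is only linear in $h$, so it needs a cancellation.

Let $\mathcal R_i$ and $\mathcal R_j$ denote the entries and signs in the rows $i$ and $j$, apart from those at $ij$. They are independent. Say a random variable is \emph{separable of size $A$} if it is an inner product $(f_1(\mathcal R_i),f_2(\mathcal R_j))$ in some Hilbert space, with $\sup\|f_1\|\cdot\sup\|f_2\|\le A$. Sizes add under sums and integrals, multiply under products, and are unchanged by conjugation. Bessel's inequality gives $\sum_k\|\E_*[r_kf_1]\|^2\le\sup\|f_1\|^2/n$, and similarly for $s$ and $f_2$. Therefore a separable $\Xi$ of size $A$ satisfies
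\begin{equation}\label{bessel}
|\E_*[\Xi h]|=\Big|\sum_{k,k'}G_{kk'}\big(\E_*[r_kf_1],\E_*[s_{k'}f_2]\big)\Big|\le\frac A{n\eta}.
\end{equation}

Put $p(x)=(ab-x^2)^{-1}$ and $\zeta=-x^2/b$, so that $\Im\zeta\ge x^2\eta/|b|^2$. Then
\[
p(x)=-\ii\int_0^\infty e^{\ii ya}\cdot b^{-1}e^{\ii y\zeta}\,dy,\qquad q'(x)=-2xp(x).
\]
Computing the norms of the two factors in $L^2(dy)$ shows that $q'(x)$ is separable of size $1/\eta$. Multiplying the first factor by $e^{\eta y/2}$ and the second by $e^{-\eta y/2}$ shows that $p(x)$ has size $\eta^{-2}$. Since $q''=-2p-(q')^2$ and $p'=-q'p$, each $q^{(k)}(x)$ has size $C_k\eta^{-k}$. Finally,
\[
\pair{q(x)}=\pair{\log a}+\pair{\log b}+\int_0^x\pair{q'(y)}\,dy
\]
has size $C(1+|x|)$, because the first two terms lie in $[0,1]$ and each depends on one row. All of this holds for $\tilde q$ as well.

Apply (\ref{bessel}) under the integral defining $\pair{hq'(x)}$. It shows that the odd function $\bar\Theta=\E_*\Theta$ and its first three derivatives are bounded by $C(1+|Y^\circ|)(1+|x|)/n$. Consequently,
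\[
|\bar\Theta(x)-x\bar\Theta'(0)|\le C(1+|Y^\circ|)\psi(x)/n.
\]
As $\E x_{ij}=0$, (\ref{diff}) becomes
\begin{equation}\label{onestep}
|\E Y_{l-1}^2-\E Y_l^2|\le\frac Cn(1+\E|Y_l|)\,\E\psi(x_{ij}).
\end{equation}

\subsection{Changing All Signs}\label{all}

Let $N=\binom n2$ and $D^2=\max_l\E Y_l^2$. Summing (\ref{onestep}) gives $D^2\le\E Y_N^2+C\epsilon_n(1+D)$. Since $\epsilon_n\le1$,
\begin{equation}\label{D}
\E Y(\varphi)^2\le D^2\le2\,\E Y_N^2+C\epsilon_n.
\end{equation}
Given $X$, the matrices $X^{(N)}$ and $\tilde X$ are independent uniform signings. The Efron--Stein inequality for the signs gives $\E Y_N^2\le2\sum_{i<j}\E\tilde T_-(x_{ij})^2$, where $\tilde T$ refers to the edge $ij$. By (\ref{taylor}),
\[
\tilde T_-(x)^2\le2x^2\tilde T'(0)^2+C\psi(x)H^2.
\]
The second terms contribute at most $C\epsilon_n$ in total.

For the first terms, note that $\tilde T'(\tilde x_{ij})=2\varphi'(\tilde X)_{ij}$ and $|\tilde T'''|\le C$. The average of $\tilde T'(\tilde x_{ij})$ over the centered entry $\tilde x_{ij}$ is therefore $\tilde T'(0)+O(1/n)$. Jensen's inequality gives $\E\tilde T'(0)^2\le8\,\E\varphi'(\tilde X)_{ij}^2+C/n^2$. Hence
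\[
\E Y_N^2\le\frac{CK}n\big(\E\tr\varphi'(\tilde X)^2+1\big)+C\epsilon_n.
\]
Together with (\ref{D}), this proves (\ref{key}).

\subsection{Counting Eigenvalues}\label{fin}

We first show that a fixed interval $I$ separates the spectra of $X$ and $\tilde X$ with probability $o(1)$. Let $J$ be its open middle third, and pass to a subsequence along which $\tilde\nu_n(J)$ converges.

\underline{Case 1:} $\lim\tilde\nu_n(J)>0$. As in Subsection~\ref{end}, the number of eigenvalues of $\tilde X$ in $J$ tends to infinity in probability. The variables $Y(\varphi_\pm)$ are tight by (\ref{key}), and Lemma~\ref{count} applies.

\underline{Case 2:} $\tilde\nu_n(J)\to0$. If (i) holds along the subsequence, then (\ref{key}) gives $Y(\varphi)\xrightarrow{p}0$ for a step on $J$, and Lemma~\ref{count} applies again. It remains to see that here (ii) implies (i).

Shrink $J$, so that $\nu_n(J)\to0$ by Theorem~\ref{th1}. After a rescaling, Lemma~\ref{opp} then holds for $\tilde X$. Suppose (i) fails. Since $n\PP(|x_{12}|>M)\le K/M^2$, there is an $M$ with $n\PP(1/M\le|x_{12}|\le M)\ge c$ along a further subsequence.

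Every $g\ne0$ in $\cH$ has $(g,g)\notin\cO$. So it has a compact neighborhood $A$ with $A^2\cap\cO=\emptyset$. If $N_A$ vertices have their type in $A$, then
\[
Q_n(A^2\times[1/M,M])\ge cN_A(N_A-1)/n^2.
\]
Lemma~\ref{opp} gives $N_A/n\xrightarrow{p}0$. For each $\epsilon>0$, finitely many such neighborhoods cover $\{g\in\cH:|g(\ii)|\ge\epsilon\}$. Hence $n^{-1}\sum_i\E|g_i(\ii)|\to0$. This contradicts the tightness of $\nu_n$, so (i) holds.

Now fix $\delta\le1/4$ with $1/\delta\in\mathbb N$, and a power of two $s_0\ge2$. Apply (\ref{key}) to $X/s$, whose variance constant is $K/s^2$. By Lemma~\ref{count}, the probability that some interval $s[j\delta,(j+1)\delta]\subset[-s,s]$ separates the two spectra is at most $C(\delta)/s^2$. Over $s=s_0,2s_0,4s_0,\dots$, these probabilities add up to at most $2C(\delta)/s_0^2$. By Cases 1 and 2, with probability $1-o(1)$ none of the finitely many intervals $[j\delta,(j+1)\delta]\subset[-s_0,s_0]$ separates them.

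For every $t\in\R$, each of $[t-8\delta(1+|t|),t]$ and $[t,t+8\delta(1+|t|)]$ contains an interval from one of these two families. Therefore
\[
\limsup_{n\to\infty}\PP\Big(\max_k\frac{|\lambda_k(X)-\lambda_k(\tilde X)|}{1+|\lambda_k(\tilde X)|}>8\delta\Big)\le\frac{2C(\delta)}{s_0^2}.
\]
Let $s_0\to\infty$, and apply Theorem~\ref{th1} to $\tilde X$. Since $\delta$ is arbitrarily small, Theorem~\ref{th3} follows.

\end{document}
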